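\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ex}{{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\JS}{\operatorname{JS}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\dtri}{d_{\triangle}}
\newcommand{\bP}{\bar P}

\begin{document}

\title{What Is a Set of Small Domains Worth?\\ An Effective Sample Size for Every Learning Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In small-sample domain generalization (DG), a learner sees $N$ samples from each of $E$ random domains and is tested on a new domain. We determine how much such data are worth. Let $\tau$ bound the heterogeneity of the domains, measured by the Jensen--Shannon divergence. For every learning problem with a bounded loss, the minimax excess risk on the unseen domain equals the ordinary i.i.d.\ minimax risk at the sample size $n_*=EN/(1+N\tau)$, up to absolute constants in the risk and the sample size and an additive $O(1/n_*)$. No uniform convergence, convexity or kernel structure is assumed. The upper bound is a black-box reduction: any proper i.i.d.\ learner keeps its guarantee, up to a constant factor and the same additive term, when it is run on a random subsample of order $n_*$ of the pooled data. The formula is Kish's effective sample size with the Jensen--Shannon divergence in place of the intraclass correlation. We show that it fails with the intraclass correlation itself, and that the divergence cannot be replaced by a smaller quantity for any family of domains. We also derive the regularization parameter for structural risk minimization and a rule that needs no knowledge of $\tau$.
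\end{abstract}

\section{Introduction}
\label{sec1}

Domain generalization (DG) asks for a model that is trained on some domains and works on others \citep{blanchard11}. Data are often scarce within each domain: a study may cover many hospitals but only a few patients in each. \citet{zheng26a} asked whether DG can be guaranteed in this small-sample regime, and studied the question for structural risk minimization (SRM) in a reproducing kernel Hilbert space (RKHS). That work leaves three issues open. Its bounds contain a Jensen--Shannon (JS) term that no amount of source data reduces, they are confined to an RKHS, and they do not say how to select the regularization parameter.

What, then, are $N$ samples from each of $E$ random domains worth? They are worth at least $E$ i.i.d.\ samples, since one can keep a single point per domain, and in general at most $EN$. For estimating a mean, survey sampling gives the exact answer $EN/(1+(N-1)r)$, where $r$ is the intraclass correlation \citep{kish65}. Learning is harder, because the hypothesis is chosen after the data are seen. The usual remedy is uniform convergence, but there are learnable problems, including convex ones in Hilbert space, where uniform convergence fails \citep{ssss10}. For an arbitrary learnable problem, we know of no earlier result that shows how the samples within domains add to the effective sample size.

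In this paper we answer the question for all bounded-loss problems at once. Let $\eps(m)$ be the minimax excess risk of the problem with $m$ i.i.d.\ samples, and let $\eps_{DG}(E,N,\tau)$ be the minimax excess risk on an unseen domain when the heterogeneity is at most $\tau$ (Definition~\ref{defi1}). This covers every family of domains with pairwise JS divergence at most $\tau$. We prove that, for an absolute constant $c>0$,
\begin{align}
\eps(\lfloor 3n_*\rfloor)\;\le\;\eps_{DG}(E,N,\tau)\;\le\;17\,\eps(\lfloor cn_*\rfloor)+\frac{1}{\lfloor cn_*\rfloor},
\qquad n_*=\frac{EN}{1+N\tau}. \nonumber
\end{align}
The upper bound (Theorem~\ref{theo-main}) holds for a simple rule: subsample the pooled data and run an i.i.d.\ learner. The lower bound (Theorem~\ref{theo-minimax}) holds for each problem separately. Thus, up to constants, an accuracy that costs $m$ i.i.d.\ samples can be guaranteed on unseen domains exactly when $EN\gtrsim m$ and $E\gtrsim\tau m$. We then show that the JS divergence is the right measure of heterogeneity (Theorem~\ref{theo-sharp}), and that $\tau$ need not be known (Theorem~\ref{theo-adapt}).

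\section{Theoretical Results}
\label{sec2}

\subsection{Preliminaries}
\label{sec2.1}

A learning problem consists of a sample space ${\cal Z}$, a nonempty hypothesis class ${\cal H}$, and a loss $\ell:{\cal H}\times{\cal Z}\to[0,1]$. As in \citet{bousquet02} and \citet{zheng26a}, ${\cal Z}$ is countable and all maps are measurable. None of our bounds depends on the size of ${\cal Z}$.

For a distribution $P$ and a function $f$ on ${\cal Z}$, we write $P(f)=\sum_zP(z)f(z)$, and $fP$ denotes the signed measure with masses $f(z)P(z)$. For a finite signed measure $\nu$, the risk and the optimal risk are
\begin{align}
R(h,\nu)=\sum_z\nu(z)\ell(h,z),\qquad V(\nu)=\inf_{h\in{\cal H}}R(h,\nu). \nonumber
\end{align}
The function $V$ is concave, and $|V(\nu)-V(\nu')|\le\|\nu-\nu'\|_1$.

A learner with $m$ inputs is a possibly randomized map $A:{\cal Z}^m\to{\cal H}$. Learners are therefore proper: they output members of the class they are compared with. The i.i.d.\ risk of $A$ and the i.i.d.\ minimax risk are
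\begin{align}
\eps_A=\sup_P\Big\{\Ex_{S\sim P^m}R(A(S),P)-V(P)\Big\},\qquad \eps(m)=\inf_A\eps_A. \nonumber
\end{align}
The sequence $\eps(m)$ is nonincreasing.

In DG, the source domains $P_1,\ldots,P_E$ are independent copies of a random distribution $P$ whose law is unknown. Given the domains, the training set $D$ contains $N$ independent samples from each. The target is a further independent copy of $P$. Writing $\bP=\Ex P$, the expected target risk of $h$ is $R(h,\bP)$, and the excess risk of a hypothesis $\hat h$ computed from $D$ is
\begin{align}
\epsilon_T(\hat h)=\Ex R(\hat h,\bP)-V(\bP). \nonumber
\end{align}

We use the total variation distance $\dtv$, the triangular discrimination
\begin{align}
\dtri(P,Q)=\sum_z\frac{(P(z)-Q(z))^2}{P(z)+Q(z)}, \nonumber
\end{align}
and the divergence $\JS(P\|Q)=\frac12KL(P\|M)+\frac12KL(Q\|M)\le\ln2$, where $M=(P+Q)/2$. Lemma~\ref{applem1} in the appendix relates the three.

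\subsection{Stability and Bounds}
\label{sec2.2}

We first define heterogeneity. A domain may consist of several hidden cohorts, and a cohort may vary more when it makes up a smaller share of the domain.

\begin{definition}[Heterogeneity]
\label{defi1}
A random domain $P$ has heterogeneity at most $\tau\in[0,1]$ if it can be written as $P=\sum_{j=1}^kw_jG_j$ with the following properties. The weights $w_j>0$ are fixed and sum to one. The cohorts $G_j$ are independent random distributions with a common mean. Each $G_j$ takes values in a set ${\cal G}_j$ such that
\begin{align}
w_j\,\JS(G\|G')\le\tau\qquad\text{for all }G,G'\in{\cal G}_j. \nonumber
\end{align}
The effective sample size is $n_*=EN/(1+N\tau)$, so that $1/n_*=1/(EN)+\tau/E$.
\end{definition}

\noindent\textbf{Remarks}. (a) The basic case is $k=1$: any two possible domains have JS divergence at most $\tau$. By convexity this includes the contamination model $(1-\tau)P_0+\tau G$, with $P_0$ fixed and $G$ an arbitrary random distribution. (b) An equal mixture of $k$ arbitrary i.i.d.\ cohorts has heterogeneity at most $1/k$, even if different domains have disjoint supports. (c) The learner is never told the cohorts or the weights. (d) The intraclass correlation is at most $4\tau$. Indeed, let $f$ be bounded with $\bP(f)=0$. By Cauchy--Schwarz and Lemma~\ref{applem1}, $(G(f)-G'(f))^2\le(4\tau/w_j)(G(f^2)+G'(f^2))$ on ${\cal G}_j$. Averaging over two independent copies of $G_j$ gives $\Var G_j(f)\le(4\tau/w_j)\bP(f^2)$, and hence
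\begin{align}
\label{eq-icc}
\Var P(f)\le4\tau\,\bP(f^2).
\end{align}

Our analysis uses no stability of the learner. It uses stability of the optimal risk $V$, which turns out to follow from learnability alone. We need this for two kinds of random perturbation: those that are small in mean square, and sums of independent positive perturbations of small mass.

\begin{theorem}[Stability of the Optimal Risk]
\label{theo-stab}
Fix a distribution $Q$ and an integer $m\ge1$, and write $f^\circ=f-Q(f)$.
\begin{enumerate}
\item[(i)] Let $\varphi$ be a random function with $Q(\varphi)=0$, $\Ex\varphi(z)=0$ for all $z$, and $s=\Ex Q(\varphi^2)<\infty$. Then
\begin{align}
V(Q)-\Ex V((1+\varphi)Q)\le(4+256ms)\,\eps(m)+16s. \nonumber
\end{align}
\item[(ii)] Let $y_1,\ldots,y_r$, with $r\le m$, be independent nonnegative random functions. Assume that $Q(y_a)\le1/(6000m)$ almost surely for each $a$, and that $\sum_a\sup_z\Ex y_a(z)\le1/4$. Then $\varphi=\sum_a(y_a-\Ex y_a)^\circ$ satisfies
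\begin{align}
V(Q)-\Ex V((1+\varphi)Q)\le4\,\eps(m). \nonumber
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $J(\psi)=2V(Q)-V((1+\psi)Q)-V((1-\psi)Q)$. We first show that
\begin{align}
\label{eq-second}
J(\psi)\le\big(4+256\,m\,Q(\psi^2)\big)\,\eps(m)\qquad\text{if } Q(\psi)=0 \text{ and } |\psi|\le1/2.
\end{align}
For $|t|\le1$, the measure $Q_t=(1+t\psi)Q$ is a distribution. Let $b=\max\{1,\lceil4\sqrt{mQ(\psi^2)}\rceil\}$, so that $b^2\le1+64mQ(\psi^2)$. For an integer $i$ with $|i|<b$,
\begin{align}
\dtri\big(Q_{(i-1)/b},Q_{(i+1)/b}\big)=Q\left(\frac{(2\psi/b)^2}{2+2i\psi/b}\right)\le\frac{4Q(\psi^2)}{b^2}\le\frac1{4m}. \nonumber
\end{align}
By Lemma~\ref{applem1}, the $m$-fold products of these two distributions are within $1/2$ in total variation. Lemma~\ref{applem2} then gives
\begin{align}
J_i:=2V(Q_{i/b})-V(Q_{(i-1)/b})-V(Q_{(i+1)/b})\le4\eps(m). \nonumber
\end{align}
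Summing second differences, $J(\psi)=\sum_{|i|<b}(b-|i|)J_i\le4b^2\eps(m)$, which proves \eqref{eq-second}.

Now take $\psi=(\varphi{\bf 1}\{|\varphi|\le1/4\})^\circ$. Then $|\psi|\le1/2$ and $Q(\psi^2)\le Q(\varphi^2)$. Since $\varphi-\psi=(\varphi{\bf 1}\{|\varphi|>1/4\})^\circ$, we also have $Q(|\varphi-\psi|)\le8Q(\varphi^2)$. Thus $J(\varphi)\le J(\psi)+16Q(\varphi^2)$. Jensen's inequality gives $\Ex V((1-\varphi)Q)\le V(Q)$, so
\begin{align}
V(Q)-\Ex V((1+\varphi)Q)\le\Ex J(\varphi)\le(4+256ms)\eps(m)+16s. \nonumber
\end{align}

(ii) We realize $(1+\varphi)Q$ as a conditional mean of the empirical distribution of $n=3000m$ i.i.d.\ points. Define
\begin{align}
K_a=(1+2ny_a^\circ)Q,\qquad t_a=\sup_z\Ex y_a(z),\qquad L_a=\lfloor2nt_a\rfloor+2. \nonumber
\end{align}
Because $y_a^\circ\ge-1/(2n)$, each $K_a$ is a random distribution. Its mean $\bar K_a$ satisfies $\bar K_a\le(1+2nt_a)Q\le L_aQ$. Hence there is a distribution $B_a$ with
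\begin{align}
Q=\frac1{L_a}\bar K_a+\Big(1-\frac1{L_a}\Big)B_a. \nonumber
\end{align}
Since $\sum_aL_a\le n/2+2m\le n$, we can reserve disjoint blocks of sizes $L_a$ among $n$ positions.

Each position in block $a$ independently becomes active with probability $1/L_a$. The block then has an active position with probability $\pi_a\ge1-1/e>1/2$. If it has one, we mark its first active position with probability $1/(2\pi_a)$. Each block therefore has a marked position with probability exactly $1/2$. All these choices are independent of $K_1,\ldots,K_r$.

We now fill the positions independently. In block $a$, we use $K_a$ at the marked position, $\bar K_a$ at the other active positions, and $B_a$ at the inactive ones. Outside the blocks we use $Q$. The $K_a$ are independent and each is used at most once, so unconditionally the $n$ points are i.i.d.\ from $Q$. Their empirical distribution $\hat Q_n$ satisfies
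\begin{align}
\Ex[\hat Q_n\mid K_1,\ldots,K_r]=Q+\frac1{2n}\sum_a(K_a-\bar K_a)=(1+\varphi)Q. \nonumber
\end{align}
By Jensen's inequality and Lemma~\ref{applem3}, $\Ex V((1+\varphi)Q)\ge\Ex V(\hat Q_n)\ge V(Q)-4\eps(m)$.
\end{proof}

\noindent\textbf{Remarks}. (a) The measure $(1+\varphi)Q$ in part (i) may have negative masses. (b) In part (ii) the densities $y_a$ may be arbitrarily large on small sets, so no bound on $Q(\varphi^2)$ is available there.

We next introduce the learning rule.

\begin{definition}[Subsampled Learner]
\label{defi2}
Let $A$ be a learner with $m$ inputs. Pool the training set into one list, draw $m$ positions of the list independently and uniformly, and run $A$ on the points at these positions. The output is denoted by $\hat h_A$.
\end{definition}

The following result shows that $\hat h_A$ does well on pooled points that it has not seen, whatever the list is.

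\begin{theorem}
\label{theo-held}
Fix a list of $n\ge6000m$ points with empirical distribution $\hat P$. Complete the set of drawn positions to a set $U$ of size $u=3000m$ by adding uniformly random other positions. Let $\hat P_U$ and $\hat P_{U^c}$ be the empirical distributions inside and outside $U$. Then
\begin{align}
\Ex R(\hat h_A,\hat P_{U^c})\le V(\hat P)+6\eps_A. \nonumber
\end{align}
\end{theorem}

\begin{proof}
The inputs of $A$ are i.i.d.\ from $\hat P$, so $\Ex R(\hat h_A,\hat P)\le V(\hat P)+\eps_A$. By symmetry, $U$ is a uniformly random set of size $u$. Since $\hat h_A\in{\cal H}$, Lemma~\ref{applem3} gives
\begin{align}
\Ex R(\hat h_A,\hat P_U)\ge\Ex V(\hat P_U)\ge V(\hat P)-4\eps(m). \nonumber
\end{align}
From $\hat P=\frac un\hat P_U+(1-\frac un)\hat P_{U^c}$ we obtain
\begin{align}
\Big(1-\frac un\Big)\Big(\Ex R(\hat h_A,\hat P_{U^c})-V(\hat P)\Big)\le\eps_A+\frac{4u}n\,\eps(m). \nonumber
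\end{align}
The claim follows from $u/n\le1/2$ and $\eps(m)\le\eps_A$.
\end{proof}

The points outside $U$ still come from the source domains, about which the subsample carries information. The main step is to show that this information cannot make $\hat h_A$ look much better on the sources than it is on a new domain.

\begin{theorem}[Generalization Bound]
\label{theo-main}
Consider any learning problem and any random domain of heterogeneity at most $\tau$. Let $A$ be any learner with $m$ inputs, where $1\le m\le10^{-6}n_*$. Then
\begin{align}
\epsilon_T(\hat h_A)\le17\,\eps_A+\frac1m. \nonumber
\end{align}
\end{theorem}

\begin{proof}
Write $\hat h=\hat h_A$ and $n=EN\ge10^6m$. All densities below are taken on the support of $\bP$, and $f^\circ=f-\bP(f)$.

\medskip\noindent\emph{Step 1: the law of the held-out points.}
Index the cohorts of all source domains by $a=(i,j)$, so that $P_i=\sum_jw_jG_{(i,j)}$. Generate each point of domain $i$ by choosing a label $j$ with probability $w_j$ and then sampling from $G_{(i,j)}$. Let ${\cal T}$ consist of the drawn positions, the set $U$ of Theorem~\ref{theo-held}, and the labels at the drawn positions. Then ${\cal T}$ is independent of the cohorts.

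Let $m_a$ be the number of distinct drawn positions that belong to cohort $a$, and let $S_a$ list the points at these positions. We have $\sum_am_a\le m$. Given ${\cal T}$, the pairs $(G_a,S_a)$ are independent, and $S_a$ has conditional law $G_a^{m_a}$. The output $\hat h$ depends only on ${\cal T}$, the lists $S_a$, and the internal randomness of $A$.

Let $n_i\le N$ be the number of positions of domain $i$ outside $U$. For $a=(i,j)$, put
\begin{align}
p_a=\frac{n_iw_j}{n-u},\qquad\rho_a^2=\frac{\tau}{w_j},\qquad Q_a=\Ex[G_a\mid{\cal T},S_a]. \nonumber
\end{align}
Then $\sum_ap_a=1$, and $n-u\ge n/2$ gives
\begin{align}
\label{eq-weights}
p_a\rho_a^2\le\frac{2\tau}{E}\le\frac2{n_*},\qquad\sum_ap_a^2\rho_a^2\le\frac2{n_*}.
\end{align}
Given ${\cal T}$, the cohorts and the lists $S_a$, the mean of $\hat P_{U^c}$ is $\sum_ap_aG_a$. Given only ${\cal T}$ and the lists $S_a$, it is $\sum_ap_aQ_a$. Theorem~\ref{theo-held} and $\Ex V(\hat P)\le V(\bP)$ therefore yield
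\begin{align}
\label{eq-held}
\Ex R\Big(\hat h,\sum_ap_aQ_a\Big)\le V(\bP)+6\eps_A.
\end{align}

\medskip\noindent\emph{Step 2: two properties of $Q_a$.}
In Steps 2 and 3, all expectations are conditional on ${\cal T}$. Let $q_a=Q_a/\bP$. Then $\bP(q_a)=1$, and $\Ex q_a(z)=1$ for each $z$. Both $Q_a$ and $\bP$ are mixtures of members of ${\cal G}_j$. The joint convexity of $\dtri$ and Lemma~\ref{applem1} give
\begin{align}
\label{eq-tri}
\bP\left(\frac{(q_a-1)^2}{q_a+1}\right)=\dtri(Q_a,\bP)\le4\rho_a^2\qquad\text{almost surely.}
\end{align}

Next fix $z$, and consider two distributions on lists $\sigma\in{\cal Z}^{m_a}$:
\begin{align}
\mu(\sigma)=\Ex\big[G_a^{m_a}(\sigma)\big],\qquad\mu_z(\sigma)=\Ex\left[\frac{G_a(z)}{\bP(z)}\,G_a^{m_a}(\sigma)\right]. \nonumber
\end{align}
The first is the law of $S_a$, and Bayes' rule gives $q_a(z)=\mu_z(S_a)/\mu(S_a)$. Both are mixtures of products $G^{m_a}$ with $G\in{\cal G}_j$. By Lemma~\ref{applem1},
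\begin{align}
\label{eq-point}
\Ex\,(q_a(z)-1)_+=\dtv(\mu_z,\mu)\le2\rho_a\sqrt{m_a}\qquad\text{for every }z.
\end{align}

\medskip\noindent\emph{Step 3: splitting the perturbation.}
Let $x_a=(q_a-1){\bf 1}\{q_a\le2\}$ and $y_a=(q_a-1){\bf 1}\{q_a>2\}$. The ratio $(q-1)^2/(q+1)$ is at least $(q-1)^2/3$ for $0\le q\le2$, and at least $(q-1)/3$ for $q>2$. Hence \eqref{eq-tri} gives
\begin{align}
\bP(x_a^2)\le12\rho_a^2,\qquad\bP(y_a)\le12\rho_a^2. \nonumber
\end{align}
Define
\begin{align}
X=\sum_ap_a(x_a-\Ex x_a)^\circ,\qquad Y=\sum_ap_a(y_a-\Ex y_a)^\circ. \nonumber
\end{align}
The function $x_a+y_a=q_a-1$ has mean zero under both $\Ex$ and $\bP$. Therefore $\sum_ap_aQ_a=(1+X+Y)\bP$.

By independence and \eqref{eq-weights}, $\Ex\bP(X^2)\le12\sum_ap_a^2\rho_a^2\le24/n_*$. We apply Theorem~\ref{theo-stab}(i) to $\varphi=4X$, for which $ms\le384\cdot10^{-6}$, and obtain
\begin{align}
\label{eq-X}
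\Ex V((1+4X)\bP)\ge V(\bP)-5\eps(m)-\frac1m.
\end{align}

If $m_a=0$, then $y_a=0$, so at most $m$ cohorts contribute to $Y$. The functions $4p_ay_a$ are independent and nonnegative, and
\begin{align}
\bP(4p_ay_a)\le\frac{96}{n_*}\le\frac1{6000m}. \nonumber
\end{align}
By \eqref{eq-point}, Cauchy--Schwarz and \eqref{eq-weights},
\begin{align}
\sum_a\sup_z\Ex[4p_ay_a(z)]\le8\sum_ap_a\rho_a\sqrt{m_a}\le8\sqrt{\frac{2m}{n_*}}\le\frac14. \nonumber
\end{align}
Theorem~\ref{theo-stab}(ii) now gives
\begin{align}
\label{eq-Y}
\Ex V((1+4Y)\bP)\ge V(\bP)-4\eps(m).
\end{align}

\medskip\noindent\emph{Step 4: conclusion.}
We have $1+X+Y=\frac12+\frac14(1+4X)+\frac14(1+4Y)$. Since $\hat h\in{\cal H}$,
\begin{align}
R\big(\hat h,(1+X+Y)\bP\big)\ge\frac12R(\hat h,\bP)+\frac14V((1+4X)\bP)+\frac14V((1+4Y)\bP). \nonumber
\end{align}
Taking full expectations and using \eqref{eq-held}, \eqref{eq-X} and \eqref{eq-Y},
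\begin{align}
\frac12\,\epsilon_T(\hat h)\le6\eps_A+\frac14\Big(9\eps(m)+\frac1m\Big). \nonumber
\end{align}
The theorem follows because $\eps(m)\le\eps_A$.
\end{proof}

\noindent\textbf{Remarks}. (a) The rule calls $A$ once and uses neither domain labels nor cohort labels. It is efficient whenever $A$ is. (b) The bound holds for every $N\ge1$ and preserves fast rates. (c) No additive divergence term remains. Heterogeneity only limits the size of the subsample.

\subsection{Lower Bounds}
\label{sec2.3}

Let $\eps_{DG}(E,N,\tau)$ be the infimum, over all randomized rules $D\mapsto\hat h\in{\cal H}$, of the supremum of $\epsilon_T(\hat h)$ over all random domains of heterogeneity at most $\tau$. These rules may use the domain labels.

\begin{theorem}[Minimax Risk]
\label{theo-minimax}
For every learning problem, if $m=\lfloor10^{-6}n_*\rfloor\ge1$, then
\begin{align}
\eps(\lfloor3n_*\rfloor)\le\eps_{DG}(E,N,\tau)\le17\,\eps(m)+\frac1m. \nonumber
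\end{align}
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{theo-main} by taking the infimum over $A$.

A constant domain $P=Q$ has heterogeneity zero and produces $EN$ i.i.d.\ points. Hence $\eps_{DG}\ge\eps(EN)$, which settles the case $\tau=0$.

For $\tau>0$, let $k=\lceil1/\tau\rceil\le2/\tau$, and let $P$ be the empirical distribution of $k$ i.i.d.\ points from an arbitrary $Q$. It has mean $Q$ and heterogeneity at most $1/k\le\tau$. Its training set can be simulated from $Ek$ i.i.d.\ points of $Q$, without knowing $Q$. Hence $\eps_{DG}\ge\eps(Ek)$. Finally,
\begin{align}
\frac1{\min\{N,k\}}\ge\frac13\cdot\frac1N+\frac23\cdot\frac\tau2, \nonumber
\end{align}
so the integer $E\min\{N,k\}$ is at most $3n_*$.
\end{proof}

\noindent\textbf{Remarks}. (a) The term $1/m$ does not affect the rate unless $V$ is affine on the set of distributions. Otherwise $V$ has a positive second difference on some short segment, that is, $J(\psi)>0$ for some $Q$ and $\psi$ as in \eqref{eq-second}. That inequality then gives $\eps(m)\ge J(\psi)/(68m)$ for all $m$. (b) While $N\lesssim1/\tau$, each sample is worth a constant fraction of an i.i.d.\ sample. Beyond that point, only more domains improve the order of $n_*$.

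Could the JS divergence be replaced by a weaker measure of heterogeneity? The next theorem gives two negative answers.

\begin{theorem}
\label{theo-sharp}
The following hold for every $E$ and $N$.
\begin{enumerate}
\item[(i)] For any two distributions $Q_0$ and $Q_1$, there is a learning problem with $\eps(m)\le4/m$ for all $m$, on which every rule has $\epsilon_T\ge\JS(Q_0\|Q_1)/(128E)$ for some random domain with values in $\{Q_0,Q_1\}$.
\item[(ii)] For every prime $q$, there is a learning problem with $\eps(m)\le C\sqrt{E/m}$ for all $m$, on which every rule has $\epsilon_T\ge1/4$ for some random domain satisfying $\Var P(f)=\Var_{\bP}(f)/q$ for all $f$. Here $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $M=(Q_0+Q_1)/2$ and $x=(Q_1-Q_0)/(Q_1+Q_0)$, with $x=0$ outside the support of $M$. Then $|x|\le1$ and $M(x)=0$. By Lemma~\ref{applem1}, $s:=M(x^2)=\dtri(Q_0,Q_1)/2\ge\JS(Q_0\|Q_1)$. Take
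\begin{align}
{\cal H}=[-1,1],\qquad\ell(\theta,z)=\tfrac14(1-\theta x(z))^2. \nonumber
\end{align}

To bound $\eps(m)$, consider $m+1$ points and put $x_i=x(z_i)$ and $\Sigma=\sum_ix_i^2$. Let $\hat\theta$ minimize the total loss $F$, and let $\theta_i$ minimize the total loss without point $i$. Since $F''=\Sigma/2$,
\begin{align}
\frac\Sigma4(\theta_i-\hat\theta)^2\le F(\theta_i)-F(\hat\theta)\le\ell(\theta_i,z_i)-\ell(\hat\theta,z_i)\le|x_i|\,|\theta_i-\hat\theta|. \nonumber
\end{align}
Thus $\ell(\theta_i,z_i)-\ell(\hat\theta,z_i)\le4x_i^2/\Sigma$, and these differences sum to at most $4$. They all vanish if $\Sigma=0$. By exchangeability, empirical risk minimization has expected excess risk at most $4/(m+1)$.

Now let the domain equal $Q_1$ with probability $(1\pm t)/2$ and $Q_0$ otherwise, where $t^2=1/(8E)$. The two means are $\bP_\pm=(1\pm tx)M$. We have $V(M)=1/4$, and the choice $\theta=\pm t/2$ shows that $V(\bP_\pm)\le1/4-t^2s/8$. The two laws of a single domain have triangular discrimination $2t^2$. By Lemma~\ref{applem1}, the laws of $(P_1,\ldots,P_E)$, and hence of $D$, are within $1/2$ in total variation. Lemma~\ref{applem2} gives $\epsilon_T\ge t^2s/16=s/(128E)$ for one of the two signs.

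(ii) Let $d=2E+1$, ${\cal Z}={\mathbb F}_q^d\times{\mathbb F}_q$ and ${\cal H}={\mathbb F}_q^d$, with loss ${\bf 1}\{\langle h,x\rangle\ne y\}$. Among any $d+1$ inputs, one is a linear combination of the others. If some $h$ is correct on all $d+1$ examples, then no hypothesis errs on that example alone. The loss class therefore has VC dimension at most $d$. The standard uniform convergence bound gives $\eps(m)=O(\sqrt{d/m})$ \citep[Theorem~6.8]{ssbd14}.

For $h^*\in{\cal H}$, draw $a,b\in{\mathbb F}_q^d$ independently and uniformly. Let $P$ be the law of $(a+tb,\langle h^*,a+tb\rangle)$ for uniform $t\in{\mathbb F}_q$. The $q$ points $a+tb$ are uniform and pairwise independent, so $\Var P(f)=\Var_{\bP}(f)/q$. Also $V(\bP)=0$.

Choose $h^*$ uniformly. The training set reveals $h^*$ only on the span of $2E<d$ vectors. A target input lies outside this span with probability at least $1-1/q$, and its label is then uniform given the data. Every rule thus has average excess risk at least $(1-1/q)^2\ge1/4$.
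\end{proof}

\noindent\textbf{Remarks}. (a) Let ${\cal P}$ be any family of domains, and let $\tau$ be the supremum of its pairwise JS divergences. By part (i), a guarantee $K(\eps(m)+1/m)$ that holds for all problems and all random domains in ${\cal P}$ forces $m\le640KE/\tau$. The limit $E/\tau$ in Theorem~\ref{theo-main} is therefore sharp for every family. (b) In part (ii) with $N\ge q$, Kish's effective sample size is at least $Eq/2$. It would predict an excess risk of $O(q^{-1/2})$, whereas the true value is at least $1/4$.

\subsection{Application}
\label{sec2.4}

We return to SRM. Let ${\cal H}$ be the ball of radius $B$ in an RKHS whose kernel is bounded by $\kappa^2$ on the diagonal. Let the loss be convex and $\sigma$-Lipschitz in the prediction, with values in $[0,1]$ on ${\cal H}$. Let $A$ minimize the empirical risk plus $\lambda\|h\|^2$ over ${\cal H}$. The classical stability argument gives
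\begin{align}
\eps_A\le\lambda B^2+\frac{2\sigma^2\kappa^2}{\lambda m} \nonumber
\end{align}
\citep{bousquet02,ssss10}. We take $m=\lfloor10^{-6}n_*\rfloor$ and $\lambda=\sqrt2\,\sigma\kappa/(B\sqrt m)$. Theorem~\ref{theo-main} then yields
\begin{align}
\lambda\asymp\frac{\sigma\kappa}B\sqrt{\frac1{EN}+\frac\tau E},\qquad\epsilon_T(\hat h_A)\le\frac{49\,\sigma\kappa B}{\sqrt m}+\frac1m. \nonumber
\end{align}
The same calculation applies to any convex loss that is $\sigma\kappa$-Lipschitz in $h$, although uniform convergence can then fail. If the loss is also strongly convex, its i.i.d.\ rate $O(1/m)$ becomes $O(1/(EN)+\tau/E)$.

These choices use $\tau$. When $\tau$ is unknown, validation on held-out domains can replace it. Suppose that for each $m$ we have a learner $A_m$ with $\eps_{A_m}\le g(m)$, where $g$ is nonincreasing. On the first $\lfloor E/2\rfloor$ domains, compute $\hat h_{A_m}$ for every $m\in\{1,2,4,\ldots\}$ with $E/(2\cdot10^7)\le m\le EN$. Let $\tilde h$ be the candidate with the smallest empirical risk on the remaining domains.

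\begin{theorem}
\label{theo-adapt}
Let the heterogeneity be at most $\tau$. If $E\ge2$ and $m_0=\lfloor10^{-7}n_*\rfloor\ge1$, then
\begin{align}
\epsilon_T(\tilde h)\le\Big(39+\frac{\log_2N}{500}\Big)\Big(g(m_0)+\frac1{m_0}\Big). \nonumber
\end{align}
\end{theorem}

\begin{proof}
There are $L\le26+\log_2N$ candidates. Since $n_*\ge E/2$, one of them has $10^{-7}n_*\le m<2\cdot10^{-7}n_*$. Call it $\hat h$. The training domains have effective sample size at least $n_*/3$, so Theorem~\ref{theo-main} gives $\epsilon_T(\hat h)\le17g(m)+1/m$.

Condition on the candidates. Let $(e_l)$ be an orthonormal basis, in $L_2(\bP)$, of the span of their centered loss functions. Let $\hat P'$ be the empirical distribution of the validation data, and put $\varphi=\sum_l\hat P'(e_l)\,e_l$. Every candidate $h$ satisfies $R(h,\hat P')=R(h,(1+\varphi)\bP)$. Moreover, $\bP(\varphi)=0$ and $\Ex\varphi=0$. By \eqref{eq-icc},
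\begin{align}
\Ex\bP(\varphi^2)=\sum_l\Var\hat P'(e_l)\le L\cdot\frac{4\tau+1/N}{E/2}\le\frac{8L}{n_*}. \nonumber
\end{align}
The choice of $\tilde h$ implies
\begin{align}
\frac12R(\tilde h,\bP)+\frac12V((1+2\varphi)\bP)\le R(\tilde h,(1+\varphi)\bP)\le R(\hat h,(1+\varphi)\bP). \nonumber
\end{align}
We take expectations and apply Theorem~\ref{theo-stab}(i) to $2\varphi$, for which $ms\le64L\cdot10^{-7}$. This gives
\begin{align}
\epsilon_T(\tilde h)\le2\epsilon_T(\hat h)+\Big(4+\frac L{500}\Big)g(m)+\frac L{500m}\le\Big(38+\frac L{500}\Big)\Big(g(m)+\frac1m\Big). \nonumber
\end{align}
The claim follows from $m\ge m_0$.
\end{proof}

\subsection{Discussion}
\label{sec2.5}

\noindent\textbf{The subsample is not close to i.i.d}. Let $P=(1-\tau)\bP+\tau\delta_y$ with $y\sim\bP$, where $\bP$ is uniform on a very large set, and let $N$ be large. If $m$ is a fixed fraction of $E/\tau$, a positive fraction of the domains contribute their atom twice to the subsample. An i.i.d.\ sample has no repeated points with high probability. The two laws are therefore almost singular for large $E$, and Theorem~\ref{theo-main} cannot be obtained by bounding their total variation distance.

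\medskip\noindent\textbf{Proper learning}. Theorem~\ref{theo-main} needs the output to lie in ${\cal H}$. Suppose that the benchmark has constant loss $1/2$ and that the learner may output any loss function. Let $\chi$ indicate whether the first input is repeated among the others. Output the loss $0$ on the inputs and $(1+\chi)/2$ elsewhere. On i.i.d.\ data, $\Ex\chi$ is at most the expected mass of the inputs, so the expected risk is at most $1/2$. On a subsample with $m$ proportional to $EN$, $\Ex\chi$ is bounded below. If $\bP$ is spread thinly enough, so is the excess risk.

\medskip\noindent\textbf{Previous works}. The question and the use of the JS divergence come from \citet{zheng26a}, who considers fixed targets. Random targets are what allow the divergence term to decay with $E$. We do not rely on the bounds of that paper, and its first theorem cannot hold as stated. For a loss in $[0,1]$, its stability parameter is always at most $1/E$. It would thus bound the fluctuations of a fair-coin loss by $O(E^{-3/2}N^{-1/2})$, although they have order $(EN)^{-1/2}$.

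Running a learner on a small resample of the data is a device of \citet{ssss10}. They also showed that learnability makes the minimal empirical risk converge, with a polynomial loss in the rate. Lemma~\ref{applem3} is a form of that statement without the loss. Theorem~\ref{theo-held} is close in spirit to the reduction from transductive to i.i.d.\ learning of \citet{asilis24}. Both are tools for the passage to unseen domains in Theorem~\ref{theo-main}.

\medskip\noindent\textbf{Limitations}. Our bounds concern bounded losses and the expected risk on a random target. They do not control the worst target domain. The constants are large, and we have not optimized them. Theorem~\ref{theo-minimax} is a worst case over Definition~\ref{defi1}, so a particular problem may be easier on a particular family of domains. We do not know whether the logarithm in Theorem~\ref{theo-adapt} is necessary.

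\section{Related Works}
\label{sec3}

\noindent\textbf{Empirical Methods}: Many DG algorithms use domain labels to search for invariant predictors, following \citet{arjovsky19}. \citet{gulrajani21} found that carefully tuned training on pooled data is competitive with them. Theorem~\ref{theo-minimax} gives a setting in which pooling, combined with subsampling, is minimax optimal for every problem. Resampling as a way to stabilize a learner goes back to bagging \citep{breiman96}.

\medskip\noindent\textbf{Theoretical Methods}: The random-domain model is due to \citet{baxter00} and \citet{blanchard11}. Their bounds on the average risk, like those of \citet{gouk22}, rest on uniform convergence. \citet{eastwood22} and \citet{dwork25} study the different goal of performing well on most domains. \citet{zheng26b} proposes per-domain sample requirements for VC classes under a margin condition.

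The pooled data can also be viewed as one dependent sample. Bounds based on dependency graphs \citep{usunier05} treat each domain as a clique and so count only $E$ independent samples. Under Dobrushin's condition, i.i.d.\ rates are known through compression and uniform convergence \citep{dagan19}. Our reduction uses only the i.i.d.\ risk of the given learner.

\section{Conclusion}
\label{sec4}

For every bounded-loss learning problem, $E$ random domains with $N$ samples each and heterogeneity $\tau$ are worth $\Theta(EN/(1+N\tau))$ i.i.d.\ samples, up to an additive error of the order of the reciprocal of this number. Subsampling to that size transfers the guarantee of any proper learner to unseen domains and determines the regularization level of SRM. High-probability bounds at the same effective sample size, and adaptation to $\tau$ at constant cost, remain open.

\appendix
\section{}
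\label{app}

\subsection{Lemmas}

The first two lemmas are standard \citep{topsoe00,lecam73}. We include their proofs to fix the constants.

\begin{lemma}
\label{applem1}
For distributions $P,Q$ and an integer $r\ge0$,
\begin{align}
\tfrac14\dtri(P,Q)\le\JS(P\|Q)\le\tfrac12\dtri(P,Q),\qquad\dtv(P^r,Q^r)\le\sqrt{r\,\dtri(P,Q)}. \nonumber
\end{align}
\end{lemma}

\begin{proof}
Let $M=(P+Q)/2$ and $x=(Q-P)/(Q+P)$. Then $\dtri=2M(x^2)$ and $\JS=\frac12M(\phi(x))$, where
\begin{align}
\phi(x)=(1+x)\ln(1+x)+(1-x)\ln(1-x)=\sum_{i\ge1}\frac{x^{2i}}{i(2i-1)}. \nonumber
\end{align}
The first claim follows from $x^2\le\phi(x)\le2x^2$. For the second, let $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2\le\dtri(P,Q)$. Cauchy--Schwarz gives $\dtv\le H$. Since $1-H^2/2$ is multiplicative over products, $H^2(P^r,Q^r)\le rH^2(P,Q)$.
\end{proof}

\begin{lemma}[Two-Point Bound]
\label{applem2}
Consider two instances with target distributions $P_+$ and $P_-$, whose data laws are within $1/2$ in total variation. Let
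\begin{align}
J=2V\Big(\frac{P_++P_-}2\Big)-V(P_+)-V(P_-). \nonumber
\end{align}
Every rule with outputs in ${\cal H}$ has expected excess risk at least $J/4$ on one of the instances.
\end{lemma}

\begin{proof}
For each $h\in{\cal H}$, the two excess risks are nonnegative and their sum is at least $J$. The two laws of the output have a common part of mass at least $1/2$. The two expected excess risks therefore sum to at least $J/2$.
\end{proof}

The last lemma bounds the optimism of the minimal empirical risk by the minimax risk. Its proof uses the Bayesian bootstrap weights of \citet{rubin81} as a prior.

\begin{lemma}
\label{applem3}
Let $m\ge1$ and $n\ge3000m$, and let $\hat Q_n$ be the empirical distribution of $n$ i.i.d.\ points from $Q$. Then
\begin{align}
V(Q)-\Ex V(\hat Q_n)\le4\eps(m). \nonumber
\end{align}
If $Q$ is the empirical distribution of a list with at least $n$ entries, the same bound holds for $n$ positions drawn without replacement.
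\end{lemma}

\begin{proof}
Let $z_1,\ldots,z_n$ be i.i.d.\ from $Q$. For $w\in[0,\infty)^n$, define
\begin{align}
\Psi(w)=V(Q)-\Ex V\Big(Q+\sum_iw_i(\delta_{z_i}-Q)\Big). \nonumber
\end{align}
This function is convex, and $\Psi(0)=0$. By Jensen's inequality in $z_i$, it is minimized in the coordinate $w_i$ at $w_i=0$. It is therefore nonnegative and nondecreasing in each coordinate.

Let $W$ be uniform on the probability simplex and independent of the $z_i$. Put $\Gamma=\Ex\Psi(W)\le1$. By convexity, $\Gamma\ge\Psi(\Ex W)=V(Q)-\Ex V(\hat Q_n)$, so it suffices to bound $\Gamma$.

\medskip\noindent\emph{A learning experiment.}
Fix an integer $s\ge m$ and let $P=\sum_iW_i\delta_{z_i}$, so that $\Ex V(P)=V(Q)-\Gamma$. Draw $s$ indices independently according to $W$, and give the points at the first $m$ of them to a learner $A$. Given $P$, these points are i.i.d.\ from $P$.

Let $K_i$ be the number of draws of index $i$. By the Dirichlet--multinomial formulas, $K$ is uniform on the nonnegative integer vectors with sum $s$, and the posterior mean of $W_i$ is $(1+K_i)/(n+s)$. Given the drawn indices and their points, the mean of $P$ is therefore
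\begin{align}
Q+\sum_iv_i(K)(\delta_{z_i}-Q),\qquad v_i(K)=\frac{(1+K_i){\bf 1}\{K_i\ge1\}}{n+\sum_jK_j}. \nonumber
\end{align}
Hence the expected risk of $A$ is at least $V(Q)-\Ex\Psi(v(K))$. Comparing this with $\Ex V(P)+\eps_A$ and taking the infimum over $A$, we obtain
\begin{align}
\label{eq-bayes}
\Gamma-\eps(m)\le\Ex\Psi(v(K))\qquad\text{for $K$ uniform with any fixed sum }s\ge m.
\end{align}

\medskip\noindent\emph{A second coupling of $K$ and $W$.}
Let $\xi_1,\ldots,\xi_n$ be independent standard exponential variables, and set
\begin{align}
W_i=\frac{\xi_i}{\sum_j\xi_j},\qquad K_i=\lfloor\xi_i/8\rfloor,\qquad T=\sum_iK_i. \nonumber
\end{align}
Again $W$ is uniform on the simplex. The $K_i$ are i.i.d.\ geometric, so given $T=s$, the vector $K$ is uniform with sum $s$.

We have $\xi_i\ge8K_i$ and $\Ex[\xi_i\mid K]\le8K_i+1$. On the event ${\cal B}=\{m\le T\le n/24\}$, Jensen's inequality gives
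\begin{align}
\Ex[W_i\mid K]\ge\frac{8K_i}{8T+n}\ge\frac{6K_i}n\ge3v_i(K). \nonumber
\end{align}
By the monotonicity and convexity of $\Psi$, it follows that $\Psi(v(K))\le\frac13\Ex[\Psi(W)\mid K]$ on ${\cal B}$. Averaging \eqref{eq-bayes} over the values of $T$ allowed by ${\cal B}$, and using $\Psi\ge0$,
\begin{align}
\Pr({\cal B})\,(\Gamma-\eps(m))\le\Gamma/3. \nonumber
\end{align}

Since $\Ex T=n/(e^8-1)$, Markov's inequality gives $\Pr(T>n/24)<0.01$. Also, $T$ is at least the number of nonzero $K_i$, which is binomial with mean $ne^{-8}\ge m$. A binomial variable reaches the integer part of its mean with probability at least $1/2$ \citep{kaas80}. Thus $\Pr({\cal B})\ge0.49$, and $\Gamma\le4\eps(m)$ follows.

\medskip\noindent\emph{Sampling without replacement.}
We use the comparison of \citet{hoeffding63}. Draw $n$ positions with replacement, and complete them uniformly at random to a set $U$ of size $n$. By symmetry, $U$ is uniform and its empirical distribution equals $\Ex[\hat Q_n\mid U]$. By concavity, its expected optimal risk is at least $\Ex V(\hat Q_n)$.
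\end{proof}

\end{document}
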